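# Minimizing the Chance Variance of Adjusted Clustering Comparison Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

An adjusted clustering comparison measure scores 1 on identical partitions and averages 0 on random ones. The Adjusted Rand Index (ARI) and the Adjusted Mutual Information (AMI) are the cases $q=2$ and $q=1$ of the family $\mathrm{AMI}_q$, which Romano, Vinh, Bailey and Verspoor built from the Tsallis entropy. A zero average does not say how far a single random score can be from 0, and the exact variance formula for $\mathrm{AMI}_q$ gives no evident bound that holds for all cluster sizes. In this paper we determine how small the worst-case variance of an adjusted measure can be, and which members of the family achieve it. On $N\ge5$ objects, every adjusted measure has variance at least $1/(N-1)$ for some cluster sizes. We prove that for every $q\ge1$ the variance of $\mathrm{AMI}_q$ is at most $1/(N-1)$ for all cluster sizes. Hence AMI and ARI are exactly optimal. For every $q<1$ the worst-case variance has the larger order $N^{-q}$, so the Shannon entropy is the boundary of optimality. As an application, a positive score with $q\ge1$ has $p$-value at most $1/(1+(N-1)\mathrm{AMI}_q^2)$, and no variance has to be computed.

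## 1 Introduction

A clustering solution is usually validated by scoring its similarity to a reference partition. Raw scores are hard to read because unrelated partitions also agree to some extent. The standard remedy is to subtract the agreement expected by chance and rescale. This yields the ARI (Hubert and Arabie, 1985) and the AMI (Vinh et al., 2009, 2010). Romano et al. (2016) placed both in a single family $\mathrm{AMI}_q$, $q>0$. They advised $q=0.5$ or $q=1$ for unbalanced references, and $q=2$ or $q=2.5$ for balanced ones.

Adjustment controls only the mean of a random score, whereas a user sees one score. Romano et al. (2016) studied the fluctuations in three ways. They reported negligible variation of the baseline in simulations, for every $q$ they tried. They gave an exact variance formula, which is a nested hypergeometric sum. They also showed that the variance of the generalized mutual information vanishes as $N$ grows, when the numbers of clusters and their proportions are fixed. These results leave a question open: *how large can the chance variance of $\mathrm{AMI}_q$ be when the cluster sizes are arbitrary, and could another adjusted measure do better?*

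Other work does not settle it. Steinley et al. (2016) studied the variance of ARI, and Sundqvist et al. (2023) that of a modified Rand index under a multinomial model. Gösgens et al. (2021) analyzed an asymptotic baseline property of pair-counting measures. Klede et al. (2023a,b) developed fast approximations of standardized measures and of $p$-values. For independent samples, the empirical entropy has variance $O(\ln^2N/N)$ on any alphabet (Antos and Kontoyiannis, 2001). Absolute bounds of this kind do not control AMI, whose denominator can be of order $1/N$.

The closest precedent for our answer is classical: the correlation coefficient of two randomly matched vectors has variance $1/(N-1)$ (Pitman, 1937). The numerator of ARI is a covariance of co-membership matrices, and the case $q=2$ of our bound can also be extracted from the variance formulas of Daniels (1944) and Mantel (1967). Those formulas do not apply to the Shannon AMI. To our knowledge, it was not known that its variance tends to 0 uniformly over cluster sizes.

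The main difficulty is to obtain the exact constant for a nonlinear statistic, on tables that may have both sparse and dense parts. We compare the effect of swapping two labels with the product of the two conditional entropies, one $2\times2$ subtable at a time. The argument uses the spectrum of random transpositions (Diaconis and Shahshahani, 1981) and follows the general idea of self-bounding functions (Boucheron et al., 2013). Table 1 places the result among its predecessors.

Our contributions are as follows:

- We find the least worst-case variance of an adjusted measure for every $N\ge3$, and prove that $\mathrm{AMI}_q$ attains it for every $q\ge1$;
- We show that for $q<1$ the worst-case variance is $\Theta(N^{-q})$, and that two clusters suffice to reach this order;
- We obtain bounds on $p$-values and on selection by chance that do not depend on the cluster sizes.

| Year | Result under random permutations | Reference |
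|---|---|---|
| 1937 | Variance $1/(N-1)$ of the correlation coefficient | Pitman (1937) |
| 1944, 1967 | Variance formulas for statistics on pairs | Daniels (1944), Mantel (1967) |
| 2014 | Variance formula for the Shannon mutual information | Romano et al. (2014) |
| 2016 | Variance formula for all $q$; limit 0 at fixed proportions | Romano et al. (2016) |
| 2023 | Fast approximate standardization and $p$-values | Klede et al. (2023a,b) |
| 2027 | Worst-case variance of $\mathrm{AMI}_q$: exact value for $q\ge1$, exact order for $q<1$ | This paper |

*Table 1: Results on the chance variance of similarity measures.*

## 2 Comparing Partitions

Let $U=\{u_1,\dots,u_r\}$ and $V=\{v_1,\dots,v_c\}$ be partitions of $N\ge3$ objects, with cluster sizes (marginals) $a_i=|u_i|$ and $b_j=|v_j|$. In the *permutation model* we draw a uniform permutation $\pi$ of the objects and compare $U$ with $\pi^{-1}V$. The contingency table has entries
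$$n_{ij}=|\{o\in u_i:\pi(o)\in v_j\}|.$$
All probabilities, expectations and variances refer to this model. We exclude the two pairs that no permutation can separate: both partitions consist of one cluster, or both consist of singletons.

### 2.1 Generalized Information Theoretic Measures

For $q>0$ let
$$\phi(t)=\frac{t^q-t}{q-1}\quad(q\ne1),\qquad \phi(t)=t\ln t\quad(q=1).$$
Then $\phi(0)=\phi(1)=0$ and $\phi''(t)=qt^{q-2}$. The Tsallis entropy is $H_q(U)=N^{-q}\big(\phi(N)-\sum_i\phi(a_i)\big)$. The conditional entropy is $H_q(V|U)=H_q(U,V)-H_q(U)$, and the mutual information is $\mathrm{MI}_q=H_q(V)-H_q(V|U)$. We work with the rescaled quantities
$$F=\sum_{ij}\phi(n_{ij}),\qquad R=\sum_i\phi(a_i)-F=N^qH_q(V|U),\qquad C=\sum_j\phi(b_j)-F=N^qH_q(U|V).$$
The adjusted and standardized measures of Romano et al. (2016) are
$$\mathrm{AMI}_q=\frac{F-E[F]}{\frac12\big(E[R]+E[C]\big)},\qquad \mathrm{SMI}_q=\frac{F-E[F]}{\sqrt{\mathrm{Var}(F)}}. \tag{1}$$
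Here $\mathrm{AMI}_2$ is ARI, and $\mathrm{AMI}_1$ is AMI normalized by the arithmetic mean of the entropies.

### 2.2 Adjusted Measures and Their Variance

**Definition 1.** A measure $S$ is *adjusted* if it equals 1 on identical partitions and $E[S]=0$ for every pair $U,V$. Its *worst-case variance* $\sigma_N^2(S)$ is the maximum of $\mathrm{Var}(S)$ over pairs of partitions of $N$ objects.

No particular formula for $S$ is assumed. Two random partitions sometimes coincide, and this alone gives a lower bound.

**Proposition 1.** *Every adjusted measure has $\sigma_N^2(S)\ge1/(N-1)$. Moreover, $\sigma_4^2(S)\ge1/2$.*

## 3 Baseline Variance

We bound $\mathrm{Var}(F)$ through *swaps*, which exchange the $V$-labels of two objects. Define
$$\delta(n)=\phi(n+1)-\phi(n),\qquad \gamma(n)=\delta(n)-\delta(n-1),\qquad h(m,n)=\phi(m+n)-\phi(m)-\phi(n).$$
A swap within a row or a column does not change the table. Any other swap changes four entries, which form a subtable
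$$T=\begin{pmatrix}w&x\\y&z\end{pmatrix}.$$
There are $xy$ swaps that move two objects onto the main diagonal of $T$, and $wz$ swaps that move two objects off it. They change $F$ by, respectively,
$$\Delta=\delta(w)+\delta(z)-\delta(x-1)-\delta(y-1),\qquad \Delta'=\delta(x)+\delta(y)-\delta(w-1)-\delta(z-1).$$
We put $\Delta=0$ if $xy=0$ and $\Delta'=0$ if $wz=0$, and write $t_+=\max\{t,0\}$.

**Definition 2.** The table $T$ is a *valley* if $\Delta>0$ and $\Delta'>0$. For $\eta\ge0$, its *cost* is
$$K_\eta(T)=xy\,\Delta_+^2+wz\,(\Delta'_+)^2-\eta\,\frac{wxyz}{wz+xy}\,(\Delta+\Delta')^2,$$
where the last term is present only for valleys. Its *budget* is $B(T)=R_TC_T$, where
$$R_T=h(w,x)+h(y,z),\qquad C_T=h(w,y)+h(x,z).$$

Cost and budget are invariant under the *symmetries* of $T$: exchanging rows, exchanging columns and transposing. Below, $\sum_T$ runs over all choices of two rows and two columns. The total cost bounds the variance.

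**Lemma 1.** *For $q>0$ and $\eta=\frac{N-2}{2(N-1)}$, we have $N\,\mathrm{Var}(F)\le E\big[\sum_TK_\eta(T)\big]$.*

With $\eta=0$ this would be the usual Poincaré inequality for random transpositions. The negative term comes from the next eigenvalue, and our proof of the exact constant relies on it.

The total budget is at most $RC$. Let $R_i=\phi(a_i)-\sum_j\phi(n_{ij})$ and $C_j=\phi(b_j)-\sum_i\phi(n_{ij})$. These are nonnegative and sum to $R$ and $C$.

**Lemma 2.** *For $q>0$, every contingency table satisfies*
$$\sum_TB(T)+\sum_{ij:\,n_{ij}=0}R_iC_j\le RC.$$

### 3.1 Baseline Variance for $q\ge1$

When $q\ge1$, the budget covers the cost with a single exception, $J=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$.

**Lemma 3.** *If $q\ge1$ and $T\ne J$, then $K_{3/8}(T)\le B(T)$.*

On average, unused budget pays for the exception. Call $T$ *flat* if it equals $\left(\begin{smallmatrix}2&0\\1&1\end{smallmatrix}\right)$ up to symmetries. A flat table has $\Delta=\Delta'=0$, so its cost is 0.

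**Lemma 4.** *If $N\ge5$, then*
$$\gamma(1)^2\,E\big[\#\{T:T=J\}\big]\le E\Big[\sum_{T\text{ flat}}B(T)+\sum_{ij:\,n_{ij}=0}R_iC_j\Big].$$

The four lemmas give our main inequality.

**Theorem 1.** *Let $q\ge1$ and $N\ne4$. For all partitions $U$ and $V$,*
$$\mathrm{Var}(\mathrm{MI}_q)\le\frac{E[H_q(U|V)]\;E[H_q(V|U)]}{N-1}.$$
*For $N=4$ the inequality holds with 2 in place of $N-1$.*

It follows that the lower bound of Proposition 1 is attained for every $N$.

**Corollary 1.** *For every $q\ge1$, and in particular for AMI and ARI:*

*i) $\sigma_N^2(\mathrm{AMI}_q)=1/(N-1)$ for $N\ne4$, and $\sigma_4^2(\mathrm{AMI}_q)=1/2$;*

*ii) no adjusted measure has smaller worst-case variance, for any $N\ge3$.*

The same upper bound holds whenever $V$ is independent of $U$ and its distribution is invariant under permutations of the objects. To see this, condition on $U$ and on the cluster sizes of $V$, and score the two excluded pairs as 0.

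### 3.2 Baseline Variance for $q<1$

Below the Shannon entropy, optimality fails by a power of $N$.

**Theorem 2.** *Fix $0<q<1$. Then $\sigma_N^2(\mathrm{AMI}_q)=\Theta(N^{-q})$. More precisely:*

*i) Fix $\lambda>0$, and let $U$ and $V$ each have two clusters, one of size $\lfloor\sqrt{\lambda N}\rfloor$. If $P_\lambda$ is a Poisson variable with mean $\lambda$, then*
$$N^q\,\mathrm{Var}(\mathrm{AMI}_q)\to\frac{\mathrm{Var}(P_\lambda^q)}{\lambda^q},\qquad N^{q/2}\,\mathrm{AMI}_q\xrightarrow{d}\frac{E[P_\lambda^q]-P_\lambda^q}{\lambda^{q/2}}.$$

*ii) Let $\kappa_q=32/(2-2^q)^2$. If $N^q>\kappa_q$, then $\sigma_N^2(\mathrm{AMI}_q)\le\kappa_q/(N^q-\kappa_q)$.*

Thus $\mathrm{AMI}_q$ is optimal for all $N$ if and only if $q\ge1$.

### 3.3 Large Number of Objects

The variance in Proposition 1 comes from an event of probability $1/N$. Ordinary Gaussian fluctuations also reach the same constant.

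**Theorem 3.** *Fix $q\ge1$ and let $1\le k=o(N)$. Let $U$ and $V$ each consist of one cluster of size $N-k$ and $k$ singletons. Then $N\,\mathrm{Var}(\mathrm{AMI}_q)\to1$. If also $k/\sqrt N\to\infty$, then $\sqrt N\,\mathrm{AMI}_q$ converges in distribution to a standard normal variable. For $q>1$ the same conclusions hold when the $k$ singletons are merged into one cluster.*

## 4 Application Scenarios

### 4.1 Use $q\ge1$ to Read Significance from the Adjusted Score

The two measures in Eq. (1) have the same numerator, and Theorem 1 compares their denominators.

**Corollary 2.** *Let $q\ge1$ and $N\ge5$.*

*i) $|\mathrm{SMI}_q|\ge\sqrt{N-1}\,|\mathrm{AMI}_q|$ whenever $\mathrm{SMI}_q$ is defined.*

*ii) If the observed score is $\mathrm{AMI}_q=t>0$, the permutation test based on $\mathrm{MI}_q$ has $p$-value at most $\frac1{1+(N-1)t^2}$.*

*iii) For any candidates $U_1,\dots,U_M$, a randomly permuted reference $V$, and $t>0$,*
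$$P\Big(\max_l\mathrm{AMI}_q(U_l,V)\ge t\Big)\le\frac{M}{1+(N-1)t^2}.$$

*Each bound is attained at score 1, the last one for every $M\le N$.*

**Statistical inference:** An AMI or ARI of at least $\sqrt{19/(N-1)}$ is significant at the 5% level, whatever the cluster sizes. For $N=10^4$ a score of $0.044$ suffices. By part iii), the best of $o(N)$ candidates exceeds a fixed positive score by chance with vanishing probability, however many clusters the candidates have.

**Computational complexity:** Romano et al. (2016) bound the $p$-value of a positive score by $1/(1+\mathrm{SMI}_q^2)$, which they compute in $O(N^3c\max\{r,c\})$ operations. Part ii) is more conservative, but takes constant time once $\mathrm{AMI}_q$ is known.

### 4.2 Use AMI Rather than $\mathrm{AMI}_{0.5}$ When a Stable Baseline Matters

The guidelines of Romano et al. (2016) offer both measures for an unbalanced reference with small clusters. Theorem 2 separates the two in this very scenario. Take two partitions with cluster sizes $\lfloor\sqrt N\rfloor$ and $N-\lfloor\sqrt N\rfloor$. The standard deviation of AMI is at most $(N-1)^{-1/2}$, while that of $\mathrm{AMI}_{0.5}$ is asymptotically about $0.63\,N^{-1/4}$.

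With probability tending to $1/e$, the two small clusters are disjoint and $\mathrm{AMI}_{0.5}$ is about $0.77\,N^{-1/4}$. The significance rule of Section 4.1 therefore fails for $\mathrm{AMI}_{0.5}$, even though $N/(rc)\to\infty$.

## 5 Conclusion

We determined the least worst-case variance that an adjusted clustering comparison measure can have. It equals $1/(N-1)$ for $N\ne4$, and it is attained by AMI, by ARI and by every $\mathrm{AMI}_q$ with $q\ge1$. In this respect these measures cannot be improved. For $q<1$ the worst-case variance has order $N^{-q}$. We have not determined its leading constant.

## Appendix A. Theorem Proofs

We use the following elementary facts. We have $\delta(0)=0$, and for $n\ge1$,
$$\gamma(n)=\int_{-1}^1(1-|s|)\,\phi''(n+s)\,ds>0. \tag{2}$$
On nonnegative real arguments, $h$ is symmetric, nonnegative, nondecreasing in each argument and homogeneous of degree $q$. Also $h(m,0)=0$, $h(m,1)=\delta(m)$ and $h(m,m)=m^q\gamma(1)$. For integers $m\ge0$ and $n\ge1$,
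$$h(m,n)=\sum_{k=0}^{m-1}\sum_{l=0}^{n-1}\gamma(k+l+1)=\sum_{l=0}^{n-1}\big(\delta(m+l)-\delta(l)\big)\ge n\big(\delta(m)-\delta(n-1)\big). \tag{3}$$
Cantelli's inequality states that a variable with mean 0 and variance $v$ is at least $t>0$ with probability at most $v/(v+t^2)$.

### Proof of Proposition 1

If the two partitions coincide with probability $p$, Cantelli's inequality with $t=1$ gives $\mathrm{Var}(S)\ge p/(1-p)$. Cluster sizes $(N-1,1)$ give $p=1/N$. For $N=4$, cluster sizes $(2,2)$ give $p=1/3$. ∎

### Proof of Lemma 1

For a function $f$ of $\pi$, let $Lf(\pi)=\sum_\tau\big(f(\pi)-f(\pi\tau)\big)$, where $\tau$ runs over all transpositions. The operator $L$ is self-adjoint, with quadratic form
$$\mathcal E(f)=E[f\,Lf]=\tfrac12\sum_\tau E\big[(f(\pi\tau)-f(\pi))^2\big].$$
Its spectrum was computed by Diaconis and Shahshahani (1981). The two smallest eigenvalues are $0$ and $N$, and they belong to the representations $(N)$ and $(N-1,1)$. Together these two eigenspaces consist of the functions $\pi\mapsto\sum_og(o,\pi(o))$. Every other eigenvalue is at least $2(N-1)$.

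Let $F_1$ be the orthogonal projection of $F$ onto these two eigenspaces, and let $F_2=F-F_1$. Then $N\,\mathrm{Var}(F_1)=\mathcal E(F_1)$ and $N\,\mathrm{Var}(F_2)\le(1-\eta)\mathcal E(F_2)$. By orthogonality,
$$N\,\mathrm{Var}(F)\le\mathcal E(F)-\eta\,\mathcal E(F_2).$$
The pair $(\pi,\pi\tau)$ is exchangeable. Dropping from $\mathcal E(F_2)$ the swaps that preserve $F$, we obtain
$$N\,\mathrm{Var}(F)\le E\sum_{\tau:\,F(\pi\tau)>F(\pi)}\Big[\big(F(\pi\tau)-F(\pi)\big)^2-\eta\big(F_2(\pi\tau)-F_2(\pi)\big)^2\Big]. \tag{4}$$

The projection commutes with left and right multiplication of $\pi$. Hence $F_1$, like $F$, is invariant under permutations within the clusters of $U$ and within those of $V$. Averaging $g$ over these permutations gives $F_1=\sum_{ij}g_{ij}n_{ij}$ for some constants $g_{ij}$. The two kinds of swap in a subtable $T$ therefore change $F_1$ by opposite amounts, say $\beta$ and $-\beta$.

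Group the swaps in (4) by subtable. If $T$ is not a valley, discard its $F_2$ terms. If $T$ is a valley, both kinds of swap occur, and the Cauchy–Schwarz inequality gives
$$xy(\Delta-\beta)^2+wz(\Delta'+\beta)^2\ge\frac{wxyz}{wz+xy}(\Delta+\Delta')^2.$$
In both cases $T$ contributes at most $K_\eta(T)$. ∎

### Proof of Lemma 2

Expanding $R_TC_T$ gives one term for each corner of $T$. For example, the corner $w$ gives $h(w,x)h(w,y)$. Therefore
$$\sum_TB(T)=\sum_{ij}\Big(\sum_{j'\ne j}h(n_{ij},n_{ij'})\Big)\Big(\sum_{i'\ne i}h(n_{ij},n_{i'j})\Big).$$
Merge the other cells of row $i$ into cell $(i,j)$ one at a time. This writes $R_i$ as a telescoping sum of terms $h(m,n_{ij'})$ with $m\ge n_{ij}$. So the first bracket is at most $R_i$. Likewise the second is at most $C_j$. Both brackets vanish when $n_{ij}=0$, and $\sum_{ij}R_iC_j=RC$. ∎

### Proof of Lemma 3

Write $K=K_{3/8}(T)$ and $B=B(T)$.

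**Step 0: estimates for $\gamma$ and $h$.** If $q\ge2$, then $\phi''$ and $\gamma$ are nondecreasing. Also $t\mapsto h(m,t)$ is convex and vanishes at 0, so $h(m,t)/t$ is nondecreasing.

If $1\le q\le2$, then $\phi''$ is nonincreasing and convex. Extend $\gamma$ to real arguments at least 1 by (2). For real $k\ge1$ and $n'\ge kn$,
$$\gamma(n')\le\gamma(kn)=k^{q-2}\int_{-1}^1(1-|s|)\,\phi''(n+s/k)\,ds\le k^{q-2}\gamma(n). \tag{5}$$
The last step holds because $\phi''(n+s)+\phi''(n-s)$ is nondecreasing in $s\in[0,1)$. In the same range of $q$, the two halves of the integral (2) satisfy
$$\delta(n)-\phi'(n)\le\tfrac12\phi''(n)\ \ (n\ge1),\qquad \phi'(n)-\delta(n-1)\le\tfrac q2\ \ (n\ge2),\qquad \phi'(1)-\delta(0)=1. \tag{6}$$

Finally, for all $q\ge1$,
$$\gamma(n)\ge\frac{\gamma(1)}{2n-1}. \tag{7}$$
This is clear for $q\ge2$ or $n=1$. Otherwise, Jensen's inequality gives $\gamma(n)\ge\phi''(n)\ge q/n$, while (6) gives $\gamma(1)\le3q/2$. Since $3n/2\le2n-1$, (7) follows.

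**Step 1: one kind of swap.** We claim that $xy\Delta_+^2\le B$ under each of the following conditions:

- (a) $q\ge2$;
- (b) $wz\ge xy$;
- (c) $z<\min\{x,y\}$.

We may assume $x\ge y\ge1$. Under (c), $\Delta$ is at most both $\delta(w)-\delta(x-1)$ and $\delta(w)-\delta(y-1)$. So (3) gives $xy\Delta_+^2\le h(w,x)h(w,y)\le B$.

For (a) and (b), put $G(t)=h(w,t)h(z,t)$. Direct expansion gives
$$B=xy\Big(\frac{h(w,x)}x+\frac{h(z,y)}y\Big)\Big(\frac{h(w,y)}y+\frac{h(z,x)}x\Big)+(x-y)\Big(\frac{G(x)}x-\frac{G(y)}y\Big).$$
By (3), each of the first two brackets is at least $\Delta_+$. It remains to show that $G(x)/x\ge G(y)/y$. Under (a), this follows from Step 0.

Suppose that (b) holds and $1\le q\le2$. We have
$$h(e^\mu,e^\nu)=\int_{-\infty}^{\mu}\int_{-\infty}^{\nu}q\,(e^s+e^t)^{q-2}e^{s+t}\,dt\,ds.$$
The integrand, multiplied by the indicator of the domain, is log-concave in $(\mu,\nu,s,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\ln(G(t)/t^q)$ is a concave function of $\ln t$.

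By homogeneity of $h$, the ratio $G(t)/t^q$ takes the same value at $t=y$ and at $t=wz/y$. Since $y\le x\le wz/y$, concavity gives $G(x)/x^q\ge G(y)/y^q$. As $q\ge1$, the claim follows.

**Step 2: reduction to ordered valleys.** If an entry is 0, use symmetries to make $z=0$. Then either $K=0$ or (c) applies.

Otherwise, arrange that $w$ is a largest entry and $x\ge y$. If $z>y$ and $w>x$, then $\Delta'\le0$ and (b) applies. If $z>y$ and $w=x$, exchange the columns. We may thus assume
$$w\ge x\ge y\ge z\ge1.$$
Put $\rho=wz/(xy)$. Step 1 gives
$$xy\Delta_+^2\le B,\qquad\text{and}\qquad wz(\Delta'_+)^2\le B\ \text{ if }q\ge2\text{ or }\rho\le1. \tag{8}$$
The first inequality uses (b) when $z=y$ and (c) when $z<y$. The second uses (a) or (b) after exchanging the columns.

Let $\Lambda=\phi'(w)+\phi'(z)-\phi'(x)-\phi'(y)$. Since $\delta(n-1)<\phi'(n)<\delta(n)$,
$$\Delta>\Lambda=\int_x^wqt^{q-1}\frac{dt}t-\int_z^yqt^{q-1}\frac{dt}t\ge qx^{q-1}\ln\rho. \tag{9}$$
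In particular, $\Delta\le0$ implies $\rho<1$. So (8) settles every table that is not a valley.

From now on $T$ is a valley. Set
$$\Gamma=\Delta+\Delta'=\gamma(w)+\gamma(x)+\gamma(y)+\gamma(z).$$

**Step 3: two inequalities for valleys.** First,
$$K\le\max\Big\{xy\Delta^2,\ wz\Delta'^2,\ \tfrac16(1+\rho)\,xy\,\Gamma^2\Big\}. \tag{10}$$
To prove this, put $p=1/(1+\rho)$, $t=\Delta/\Gamma$ and $\alpha=\sqrt{3/8}$. Then
$$K=(1+\rho)\,xy\,\Gamma^2\,\big[pt^2+(1-p)(1-t)^2-\alpha^2p(1-p)\big].$$
If $t\ge1-\alpha\sqrt p$, then $K\le xy\Delta^2$. If $t\le\alpha\sqrt{1-p}$, then $K\le wz\Delta'^2$. Otherwise $t$ lies between these two thresholds. The bracket is convex in $t$, and at the thresholds it equals $s^2(1-\alpha s)^2$ with $s=\sqrt p$ or $s=\sqrt{1-p}$. This is at most $1/(16\alpha^2)=1/6$, which proves (10).

Second, if $1\le q\le2$ and $\rho\ge1$, then
$$x\Gamma\le\frac{z(\gamma(y)+\gamma(z))}{h(y,z)}\,R_T,\qquad y\Gamma\le\frac{z(\gamma(x)+\gamma(z))}{h(x,z)}\,C_T. \tag{11}$$
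Indeed, let $k=x/z\ge1$, so that $w\ge ky$. Homogeneity gives $R_T\ge(k^q+1)h(y,z)$. By (5), $\Gamma\le(1+k^{q-2})(\gamma(y)+\gamma(z))$. The first inequality now follows from $k+k^{q-1}\le k^q+1$. The second follows in the same way with $k=y/z$.

**Step 4: the four cases.**

**Case 1:** $y=z=1$ and $w\ge2x$.

By (7) and the inequality $\big(\frac{2n-2}{2n-1}\big)^2\le\frac{n-1}n$,
$$0<\Delta'=\gamma(1)-\sum_{n=x+1}^{w-1}\gamma(n)\le\gamma(1)\prod_{n=x+1}^{w-1}\frac{2n-2}{2n-1}\le\gamma(1)\sqrt{\frac x{w-1}}.$$
Consequently, using (7) once more,
$$(1+\rho)\Delta'^2\le\frac{w+x}{w-1}\gamma(1)^2\le\frac{3x}{2x-1}\gamma(1)^2\le\frac38\Big(2+\frac1{2x-1}\Big)^2\gamma(1)^2\le\frac38\Gamma^2.$$
Thus the negative term of $K$ is at least $wz\Delta'^2$ in size, and $K\le xy\Delta^2\le B$.

**Case 2:** $y=z=1$ and $w<2x$.

Since $T\ne J$, we have $x\ge2$. Hence $C_T=\delta(w)+\delta(x)\ge\Gamma$. Also $R_T\ge x\Gamma/2$. For $q\le2$ this is (11), and for $q\ge2$ it follows from $R_T\ge x\delta(w)\ge x(\gamma(w)+\gamma(1))$. Therefore $B\ge x\Gamma^2/2$.

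In this case $\rho<2$. Moreover $\Delta-\Delta'=\delta(w)+\delta(w-1)-\delta(x)-\delta(x-1)\ge0$, so $\Delta'\le\Gamma/2$. The last two terms in (10) are therefore at most $x\Gamma^2/2\le B$. The first is at most $B$ by (8).

**Case 3:** $y\ge2$, $q<2$ and $\rho\ge1$.

For $m\in\{x,y\}$ we have $h(m,z)\ge z(\gamma(m)+\gamma(z))$. If $m>z$, this follows from (3). If $m=z\ge2$, it follows from (5), since $h(z,z)=z^q\gamma(1)\ge z^2\gamma(z)$. Hence (11) gives $xy\Gamma^2\le B$.

Put $\mu=qx^{q-1}\ge q2^{q-1}$. Applying (6) to each of the four entries gives
$$\Delta'+\Lambda\le\phi''(2)+\tfrac q2+q\le2\mu.$$
By (9), $\Delta\ge\mu\ln\rho$ and $\Delta'\le\mu(2-\ln\rho)$. The inequality $\ln\rho\ge2(\rho-1)/(\rho+1)$, valid for $\rho\ge1$, then gives $(\rho-1)\Delta'\le2\Delta$. Therefore
$$K\le xy(\Delta^2+\rho\Delta'^2)\le xy(\Delta+\Delta')^2\le B.$$

**Case 4:** $y\ge2$, and either $q\ge2$ or $\rho<1$.

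By (8), only the last term in (10) remains to be bounded. We show that $\rho\le3/2$, and that
$$m\Gamma\le\tfrac32\big(h(w,m)+h(m',z)\big)\qquad\text{for }(m,m')=(x,y)\text{ and }(y,x). \tag{12}$$
This suffices, because it gives $(1+\rho)xy\Gamma^2\le\frac52\cdot\frac94B\le6B$.

The bound on $\rho$ needs proof only when $q\ge2$ and $w>x$. In that case
$$0<\Delta'=\sum_{n=z}^y\gamma(n)-\sum_{n=x+1}^{w-1}\gamma(n).$$
As $\gamma$ is nondecreasing, the second sum has fewer terms, so $w\le x+1+y-z$. Then $wz\le(x+1+y-z)z\le(x+1)y$, and $\rho\le(x+1)/x\le3/2$.

To prove (12) for $q\le2$, put $k=m/2\ge1$ and $A=h(2,2)=2^q\gamma(1)$. By (5), $2m\gamma(m)\le k^{q-1}A$ and $\delta(2)\le(1+2^{q-2})\gamma(1)\le\frac34A$. Since $\Gamma\le2\gamma(m)+\delta(2)$, we have
$$m\Gamma\le k^{q-1}A+2k\delta(2),\qquad h(w,m)+h(m',z)\ge k^qA+\delta(2).$$
Now (12) follows from
$$\big(2k-\tfrac32\big)\delta(2)\le\big(\tfrac32k-\tfrac98\big)A\le k^{q-1}\big(\tfrac32k-1\big)A.$$

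To prove (12) for $q\ge2$, note that $\Gamma\le2\gamma(w)+\gamma(m')+\gamma(z)$. In the double sum (3) for $h(w,m)$, exactly $m(m+1)/2$ terms have argument at least $w$, and there are at least $m-1$ further terms. The integer $m(m+1)/2$ is at least $3m-3$ and at least $2m-1$.

If $z\ge2$, the same count gives $h(m',z)\ge3\gamma(m')$, so
$$h(w,m)+h(m',z)\ge(3m-3)\gamma(w)+3\gamma(m')\ge\tfrac{3m}2\big(\gamma(w)+\gamma(m')\big)\ge\tfrac{3m}4\Gamma.$$
If $z=1$, then $h(m',1)\ge\gamma(m')+\gamma(1)$, so
$$h(w,m)+h(m',1)\ge(2m-1)\gamma(w)+\gamma(m')+m\gamma(1)\ge\tfrac{2m}3\big(2\gamma(w)+\gamma(m')+\gamma(1)\big)\ge\tfrac{2m}3\Gamma.$$
Both chains use $m\ge2$ and $\gamma(w)\ge\gamma(m')$. This proves (12) and the lemma. ∎

### Proof of Lemma 4

We split the copies of $J$ according to the marginals of their two rows and two columns.

**Case 1:** the four marginals are not all equal to 2.

Fix two rows and two columns for which $P(T=J)>0$. After transposing if necessary, the two column marginals $b,b'$ satisfy $b\ge b'\ge2$ and $b\ge3$. Merge all other rows into a third row and all other columns into a third column, either of which may be empty. The probability of a $3\times3$ table with these marginals is proportional to the reciprocal of the product of the factorials of its entries.

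Keep the third column fixed, and compare the following two choices for the first two columns:
$$\begin{pmatrix}1&1\\1&1\\b-2&b'-2\end{pmatrix},\qquad\begin{pmatrix}2&0\\1&1\\b-3&b'-1\end{pmatrix}.$$
The second is $\frac{b-2}{2(b'-1)}$ times as likely as the first. Summing over the four positions of the entry 2 in $T$ gives
$$\frac{P(T\text{ flat})}{P(T=J)}\ge\frac{b-2}{b'-1}+\frac{b'-2}{b-1}\ge1.$$
For the last inequality, the sum equals $b-2$ if $b'=2$, and is at least $(b+b'-4)/(b-1)$ if $b'\ge3$. A flat table has budget $\gamma(1)\delta(2)\ge\gamma(1)^2$. Hence the first sum in the lemma pays for these copies of $J$.

**Case 2:** all four marginals equal 2.

Call such a copy of $J$ *isolated*. Fix a cell $(i,j)$ with $a_i=b_j=2$. Let $A_{ij}$ be the event that it is a corner of an isolated copy. Let $A'_{ij}$ be the event that $n_{ij}=0$ and that row $i$ and column $j$ each contain two entries equal to 1. On $A'_{ij}$ we have $R_iC_j=\gamma(1)^2$.

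Starting from $A_{ij}$, swap the object in cell $(i,j)$ with any of the $N-4$ objects outside the copy. The result lies in $A'_{ij}$. Each permutation in $A'_{ij}$ arises in at most four ways, because the reverse swap uses one of the two objects of row $i$ and one of the two objects of column $j$. Since $N\ge5$, we get $P(A'_{ij})\ge P(A_{ij})/4$.

Isolated copies are disjoint and have four corners each, so their expected number is $\frac14\sum_{ij}P(A_{ij})$. Hence the second sum in the lemma pays for them. ∎

### Proof of Theorem 1

Take $\eta$ as in Lemma 1. For $J$ we have $\Delta=\Delta'=2\gamma(1)$, and so
$$B(J)=4\gamma(1)^2,\qquad K_\eta(J)=8(1-\eta)\gamma(1)^2=B(J)+\frac{4\gamma(1)^2}{N-1}.$$
Let $N\ge5$. Then $\eta\ge3/8$ and $K_\eta(J)\le B(J)+\gamma(1)^2$. Flat tables have cost 0. Applying Lemmas 1 and 3, and then Lemmas 4 and 2, we get
$$N\,\mathrm{Var}(F)\le E\Big[\sum_{T\text{ not flat}}B(T)+\gamma(1)^2\,\#\{T:T=J\}\Big]\le E[RC].$$
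Each of $R$ and $C$ is a constant minus $F$, so
$$E[RC]=E[R]\,E[C]+\mathrm{Var}(F). \tag{13}$$
Therefore $(N-1)\mathrm{Var}(F)\le E[R]E[C]$. Dividing by $N^{2q}$ gives the theorem, since $\mathrm{MI}_q-N^{-q}F$ is constant.

For $N=3$ there are no valleys. So $K_\eta(T)=K_{3/8}(T)\le B(T)$ for all $T$, and the same conclusion follows. For $N=4$ the only possible valley is $J$, so $K_\eta(T)\le\frac43B(T)$ for all $T$. Then $3\,\mathrm{Var}(F)\le E[RC]$, and (13) gives $2\,\mathrm{Var}(F)\le E[R]E[C]$. ∎

### Proof of Corollary 1

Since $E[R]E[C]\le\frac14(E[R]+E[C])^2$, Theorem 1 and Eq. (1) give the upper bounds. Proposition 1 gives the matching lower bounds for every adjusted measure. ∎

### Proof of Theorem 2

*i)* Let $k=\lfloor\sqrt{\lambda N}\rfloor$, and let $Z$ be the overlap of the two small clusters. Its $l$-th factorial moment is $\prod_{s=0}^{l-1}\frac{(k-s)^2}{N-s}$, which tends to $\lambda^l$. Thus $Z$ converges to $P_\lambda$ in distribution, with all moments. Put
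$$Q=\sum_{ij}n_{ij}^q=Z^q+2(k-Z)^q+(N-2k+Z)^q.$$
Then
$$\mathrm{AMI}_q=\frac{E[Q]-Q}{E[Q]-k^q-(N-k)^q}.$$
For large $N$, both $k^q-(k-Z)^q$ and $(N-2k+Z)^q-(N-2k)^q$ lie in $[0,k^{q-1}Z]$. Hence $Q-Z^q-2k^q-(N-2k)^q\to0$ in $L^2$.

The numerator therefore converges to $E[P_\lambda^q]-P_\lambda^q$ in distribution, and its variance converges as well. The denominator is $k^q+O(1)+O(kN^{q-1})=(1+o(1))(\lambda N)^{q/2}$. Both limits follow.

*ii)* For $q<1$ we have
$$0<\frac1{1-q}-\delta(n-1)=\frac{n^q-(n-1)^q}{1-q}\le\frac{n^{q-1}}{1-q},\qquad h(m,n)\ge\gamma(1)\min\{m,n\}^q,$$
where $\gamma(1)=(2-2^q)/(1-q)$.

Consider a swap that changes $F$. For some integers $W,X,Y,Z\in[1,N]$, it connects the subtables
$$T_1=\begin{pmatrix}W-1&X\\Y&Z-1\end{pmatrix},\qquad T_2=\begin{pmatrix}W&X-1\\Y-1&Z\end{pmatrix}.$$
There are $XY$ swaps from $T_1$ to $T_2$, and $WZ$ swaps from $T_2$ to $T_1$. By symmetry assume that $W$ is the largest of the four integers. Then $W\ge2$, since $F$ changes.

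Let $m=\min\{W,X,Y,Z\}$ and $\nu=\min\{XY,WZ\}$, so that $\nu\le Nm$. The change $D$ in $F$ satisfies $|D|\le2m^{q-1}/(1-q)$. Hence
$$\nu D^2\le\frac{4\nu^q(Nm)^{1-q}m^{2q-2}}{(1-q)^2}\le\frac{4\nu^qN^{1-q}}{(1-q)^2}.$$

If $XY\le WZ$, charge the swap to $T_1$, whose budget is at least $h(W-1,X)h(W-1,Y)$. Otherwise $XY>W$, so $X,Y\ge2$. Then charge the swap to $T_2$, whose budget is at least $h(W,X-1)h(W,Y-1)$.

In either case the charged table $T$ has exactly $\nu$ swaps of this kind, and
$$B(T)\ge\gamma(1)^2(XY/4)^q\ge\gamma(1)^2\nu^q/4.$$
Therefore $\nu D^2\le\frac12\kappa_qN^{1-q}B(T)$.

Every pair $\{\pi,\pi\tau\}$ that changes $F$ is charged to one of its ends, and each subtable has two kinds of swap. The inequality $N\,\mathrm{Var}(F)\le\mathcal E(F)$ from the proof of Lemma 1, together with Lemma 2, gives
$$N\,\mathrm{Var}(F)\le\kappa_qN^{1-q}E[RC].$$
By (13), $(N^q-\kappa_q)\mathrm{Var}(F)\le\kappa_qE[R]E[C]$. Eq. (1) completes the proof. ∎

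### Proof of Theorem 3

Let $Z$ count the objects outside both large clusters. It is hypergeometric, with
$$k-E[Z]=\frac{k(N-k)}N,\qquad \mathrm{Var}(Z)=\frac{(k-E[Z])^2}{N-1}.$$
We have $F=f(Z)$ and $R=C=f(k)-f(Z)$, where $f(z)=\phi(N-2k+z)$. As $k=o(N)$, the increments of $f$ on $\{0,\dots,k\}$ are uniformly $(1+o(1))\delta(N)$. Merging the singletons adds $\phi(z)+2\phi(k-z)$ to $f$. This changes each increment by at most $3\delta(k)$, which is $o(\delta(N))$ when $q>1$.

In both settings $E[R]=(1+o(1))\delta(N)(k-E[Z])$. Moreover, $f(z)/\delta(N)-z$ has Lipschitz constant $o(1)$, so its value at $Z$ has variance $o(\mathrm{Var}(Z))$. It follows that
$$\sqrt{N-1}\,\mathrm{AMI}_q-\frac{Z-E[Z]}{\sqrt{\mathrm{Var}(Z)}}\to0\quad\text{in }L^2.$$
This gives the limit of the variance.

If $k/\sqrt N\to\infty$, then $\mathrm{Var}(Z)\to\infty$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), so the central limit theorem applies. ∎

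### Proof of Corollary 2

Part i) follows from $\mathrm{SMI}_q=\mathrm{AMI}_q/\sqrt{\mathrm{Var}(\mathrm{AMI}_q)}$ and Corollary 1. For fixed marginals, $\mathrm{AMI}_q$ is an increasing function of $\mathrm{MI}_q$, so Cantelli's inequality gives part ii). A union bound gives part iii).

For equality, let $U=V$ have cluster sizes $(N-1,1)$. Then $\mathrm{AMI}_q=1$, $\mathrm{SMI}_q=\sqrt{N-1}$, and the $p$-value is $1/N$. If $M$ candidates of this type isolate $M$ distinct objects, one of them equals the random reference with probability $M/N$. ∎
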